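# Sharp Sample Sizes for Structured Estimation from Semi-Random Linear and One-Bit Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a structured parameter $\theta^*$ from $n$ correctly labeled examples. Only an unknown subset of $m$ examples has Gaussian features, and an adversary chooses the rest. The structure is an arbitrary closed set, possibly nonconvex, accessed through projections. Let $n_0$ be its complexity, measured by squared Gaussian width.

For linear observations, we show that $m\gtrsim n_0$ suffices in polynomial time, however many examples are added. For one-bit observations, $m\gtrsim n_0$ still suffices statistically, but the threshold for efficient estimation moves to
$$m\asymp (n^2n_0)^{1/3}.$$
Above this threshold, a polynomial-time algorithm attains error $O(n_0/m)$. A constant factor below it, exponentially many projections are necessary in the worst case. For $k$-sparse parameters, we give a polynomial-time algorithm at $m\approx\min\{(n^2k)^{1/3},k^2\}$ and a low-degree lower bound that matches it up to logarithms. Adding correct labels can therefore turn an easy learning problem into a hard one.

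## 1 Introduction

Prior knowledge makes it possible to learn a parameter $\theta^*\in\mathbb R^p$ from far fewer than $p$ examples $(x_i,y_i)$. We express this knowledge as a constraint $\theta^*\in\mathcal K$, where $\mathcal K$ might consist of sparse vectors, low-rank matrices or piecewise constant signals. Two basic observation models are
$$y_i=\langle x_i,\theta^*\rangle\qquad\text{and}\qquad y_i=\operatorname{sgn}\langle x_i,\theta^*\rangle .$$
With Gaussian features, projected gradient methods solve both problems with nearly as few examples as exhaustive search, even for nonconvex $\mathcal K$ [7, 22, 23].

These guarantees use the distribution of the whole sample. A standard test of this dependence is the *semi-random model*, in which an adversary adds further examples but must label them correctly. The additions only shrink the set of parameters consistent with the data, so they cannot harm exhaustive search. They do harm standard iterative methods.

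Kelner, Li, Liu, Sidford and Tian [17] designed a fast algorithm that resists this adversary for sparse linear regression. In that problem, polynomial time was already available from basis pursuit, which only benefits from additional constraints. This argument is unavailable for a general nonconvex set. It also fails for one-bit observations, because the zero vector satisfies every constraint $y_i\langle x_i,\theta\rangle\ge0$, and the usual normalization that excludes it depends on all the examples. This leaves a basic question open.

> How many Gaussian examples does an efficient algorithm need when they are hidden among arbitrary, correctly labeled ones?

We answer this question up to constant factors, in both observation models, for algorithms that access a general set $\mathcal K$ by projection. For linear observations, the additions cost nothing in sample size. For one-bit observations, the sample can be enlarged by a factor of order $\sqrt{m/n_0}$ and no more. Section 4 compares these results with earlier work.

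## 2 Measures of data, structure and computation

We first specify the power of the adversary.

**Definition 2.1 (semi-random sample).** Fix a closed set $\mathcal K\subset\mathbb R^p$ and $\theta^*\in\mathcal K$. Draw $m$ independent features from $\mathcal N(0,I_p)$. An adversary who sees these features and $\theta^*$ adds $n-m$ arbitrary features and chooses the order of the list. All $n$ examples are labeled according to the observation model. We write $G$ for the set of positions of the Gaussian examples. The algorithm knows $m$ but not $G$.

Next we measure the size of $\mathcal K$ as seen from $\theta^*$, following [22, 23]. The Gaussian width of a set $\mathcal T$ is $w(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$, where $g\sim\mathcal N(0,I_p)$. We write $\mathcal B$ for the Euclidean unit ball.

**Definition 2.2 (complexity).** Let $\mathcal C$ be the closed cone generated by $\mathcal K-\theta^*$, and let $\omega=w(\mathcal C\cap\mathcal B)$. For a confidence parameter $t\ge1$, let $n_0$ be any number, known to the algorithm, such that
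$$n_0\ge(\omega+t)^2 .$$

For $k$-sparse vectors, and for signals with $k$ constant pieces, $\omega^2\lesssim k\log(ep/k)$. For $d\times d$ matrices of rank $k$, $\omega^2\lesssim kd$.

Finally, we specify how computation is counted.

**Definition 2.3 (efficient algorithm).** A *projection* returns a nearest point $\mathcal P_{\mathcal K}(z)$ of $\mathcal K$ to a query $z$, with ties broken arbitrarily. An algorithm is *efficient* if it uses $\mathrm{poly}(n,p)$ projections and arithmetic operations.

In each example above, a projection takes polynomial time. Throughout, $C,c>0$ are numerical constants whose values may change, and $s_\pm=\max(\pm s,0)$. We have not optimized any constants.

## 3 Sharp sample sizes for semi-random estimation

In both models, an observation specifies a closed interval $I_i$ containing $\langle x_i,\theta^*\rangle$. Our algorithms first discard every example with $\|x_i\|>R:=\sqrt p+2\sqrt m$. On the remaining examples, define
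$$\mathcal L(\theta)=\frac12\sum_i\operatorname{dist}\big(\langle x_i,\theta\rangle,I_i\big)^2 .$$
This loss is convex and vanishes at $\theta^*$. Its gradient is $L$-Lipschitz with $L=nR^2$.

### 3.1 Linear observations

The algorithm runs in *epochs*. Set $\kappa=L/n_0$, $\gamma=1/(8\kappa)$ and $T=\lceil16\kappa\log\kappa\rceil$. An epoch starts from an anchor $a\in\mathcal K$, sets $\theta_0=a$, and computes
$$z_\tau=\mathcal P_{\mathcal K}\Big(a-\frac1{n_0}\nabla\mathcal L(\theta_\tau)\Big),\qquad \theta_{\tau+1}=(1-\gamma)\theta_\tau+\gamma z_\tau \tag{3.1}$$
for $0\le\tau<T$. The next anchor is $a^+=\mathcal P_{\mathcal K}(\theta_T)$. Unlike projected gradient descent, every step leaves from the anchor, and the gradient is evaluated at an average of earlier projections.

**Theorem 3.1.** *Let $\mathcal K$ be any closed set. Suppose that $|y_i-\langle x_i,\theta^*\rangle|\le\nu$ for all $i$, and take $I_i=[y_i-\nu,y_i+\nu]$. If $m\ge 120^2n_0$, then with probability at least $1-2e^{-t^2/2}$, for every adversary and every anchor $a\in\mathcal K$,*
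$$\|a^+-\theta^*\|\le60\sqrt{\frac{n_0}m}\,\|a-\theta^*\|+12\nu .$$

Each epoch thus halves the error, up to the noise term. The sample size is of the same order as with no adversary, and $n$ affects only the running time. This order cannot be improved in general, as a subspace $\mathcal K$ shows.

### 3.2 One-bit observations with a warm start

From now on, $\mathcal K$ is a closed subset of the unit sphere and $y_i=\operatorname{sgn}\langle x_i,\theta^*\rangle$. We replace each $x_i$ by the *signed feature* $y_ix_i$ and take $I_i=[0,\infty)$. The upper bounds also apply to $y_i=f(\langle x_i,\theta^*\rangle)$ for any unknown $f$ that preserves signs.

**Theorem 3.2.** *If $m/n_0$ exceeds a numerical constant, the following hold for every adversary with probability at least $1-8e^{-t^2/2}$.*

1. *Every $\theta\in\mathcal K$ consistent with the labels satisfies $\|\theta-\theta^*\|\le Cn_0/m$.*
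2. *If $a\in\mathcal K$ and $\|a-\theta^*\|\le1/4$, an epoch of (3.1) gives*
$$\|a^+-\theta^*\|\le\tfrac12\|a-\theta^*\|+Cn_0/m\le\tfrac14 .$$

The adversary therefore prevents neither identification nor local refinement. Any difficulty must lie in finding a rough first estimate.

### 3.3 One-bit observations without a warm start

Set
$$\sigma=\sqrt{n_0/m},\qquad\beta=7200\,\sigma .$$
Call $\theta\in\operatorname{conv}\mathcal K$ *certified* if $\mathcal L(\theta)\le n_0$ and $\|\theta\|\ge\beta$. Both conditions can be checked. We will prove that the projection of any certified point is a warm start.

To find such a point, we use the concave score $\psi(s)=1-(1-s)_+^2$. Start with weights $w_i=1$ and repeat the following steps.

1. Use the Frank–Wolfe method to find $\theta\in\operatorname{conv}\mathcal K$ that maximizes
$$Q_w(\theta)=\sum_iw_i\,\psi(\langle x_i,\theta\rangle)-n\mathcal L(\theta)$$
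to within $m/8$.
2. If $\theta$ is certified, run $\lceil\log_2m\rceil$ epochs from $\mathcal P_{\mathcal K}(\theta)$ and return the last anchor.
3. Otherwise, replace each $w_i$ by $w_i\big(1-\psi(\langle x_i,\theta\rangle)_+\big)$.

A short vector cannot give the Gaussian examples large margins on average. Step 3 therefore removes weight mainly from the added examples.

**Theorem 3.3.** *If*
$$m^3\ge Cn^2n_0,$$
*then with probability at least $1-8e^{-t^2/2}$, for every adversary, this algorithm stops within $1+8n/m$ rounds, is efficient, and returns $\hat\theta$ with $\|\hat\theta-\theta^*\|\le Cn_0/m$.*

When $n=m$, the condition reduces to the usual $m\gtrsim n_0$. The next theorem shows that its dependence on $n$ is optimal. It needs no complexity assumption and places no limit on arithmetic operations.

**Theorem 3.4.** *Let $m\ge H\ge C$ and $p\ge Cn^3$, and suppose that*
$$m^3\le c\,n^2H .$$
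*Consider any randomized algorithm that accesses $\mathcal K$ through at most $e^{cH}$ projections and returns a unit vector $\hat\theta$. There are a closed subset $\mathcal K$ of the sphere, a parameter $\theta^*\in\mathcal K$ with $\omega\le2\sqrt H+4$, and an adversary, such that $\|\hat\theta-\theta^*\|\ge1$ with probability at least $0.9$.*

On this same set $\mathcal K$, $O(H)$ Gaussian examples suffice if nothing is added, or if the observations are linear. The hardness comes from the combination of added examples and one-bit labels.

### 3.4 Sparse parameters

For a particular $\mathcal K$, an algorithm may use more than projections. When $\mathcal K$ is the set of $k$-sparse unit vectors, it can guess a few large coordinates.

**Theorem 3.5.** *Let $\theta^*$ be a $k$-sparse unit vector, and put $\Lambda=\log(ep/k)$. With probability at least $1-8e^{-k\Lambda/2}$, for every adversary, one can estimate $\theta^*$ from one-bit observations to error $Ck\Lambda/m$:*

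1. *in polynomial time, if $m\ge C\min\{(n^2k\Lambda)^{1/3},\,k^2\Lambda\}$;*
2. *in time $(Cp)^\ell\,\mathrm{poly}(n,p)$, if $m\ge Ck^2\Lambda/\ell$ for an integer $1\le\ell\le k$.*

We match both bounds in the low-degree framework [18]. Below, a *data set* consists of the examples and some auxiliary variables $u$, which the tester may use freely.

**Theorem 3.6.** *For every $\delta\in(0,1]$ there is $c_\delta>0$ with the following property. Suppose that $p\ge k^2$, $m\ge k$, and*
$$m^3\le c_\delta\,n^2k,\qquad 1\le D\le c_\delta\,k^2/m .$$
*Let $\theta^*$ have a uniformly random support of size $k$ and be uniform on the unit sphere of that support. There are an adversary, inducing a law $\mathbb P$ on data sets, and a null law $\mathbb Q$, such that:*

1. *Every polynomial $f$ of degree at most $D$ in the features, with coefficients depending arbitrarily on $u$ and the labels, satisfies*
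$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\delta\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$
2. *Suppose also that $m\ge Ck\log(ep/k)$. Any algorithm that under $\mathbb P$ returns a $k$-sparse unit vector within $1/5$ of $\theta^*$ with probability $1-\epsilon$ gives, with polynomial overhead, a test between $\mathbb P$ and $\mathbb Q$ with total error at most $\epsilon+4e^{-cm}$.*

For example, with $n=k^{5/2}$ examples in total, about $k$ Gaussian examples identify $\theta^*$. Our polynomial-time algorithm needs about $k^2$, and so do tests of polylogarithmic degree. Between these sample sizes, the degree bound $k^2/m$ matches the exponent in Theorem 3.5(2) up to logarithms.

Theorem 3.6 is evidence of computational hardness, not a proof against all algorithms. Low-degree predictions are known to fail in some problems [6].

## 4 Prior Art

Our results draw on three lines of work.

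- **Structured estimation from Gaussian features.** Oymak, Recht and Soltanolkotabi [22] analyze projected gradient descent on nonconvex sets through Gaussian width. Oymak and Soltanolkotabi [23] and Plan, Vershynin and Yudovina [25] treat nonlinear observations. We use their splitting of a Gaussian feature into components parallel and orthogonal to $\theta^*$. For one-bit observations, Jacques et al. [14] proved error decay of order $1/m$ up to logarithms, Plan and Vershynin [24] gave a linear program, and [7, 20] obtained the $1/m$ decay efficiently. These algorithmic guarantees do not allow added examples.

- **Semi-random models.** The model goes back to [3, 12]. Fast algorithms are known for matrix completion [8], sparse regression [17] and matrix sensing [13]. Each of these has linear observations and a standard convex relaxation. In graph problems, helpful changes can move statistical thresholds [21] and computational ones [4]. Larsen, Pabbaraju and Shetty [19] study the statistical effect of correctly labeled additions in classification, where guarantees from uniform convergence survive.

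- **Algorithmic and lower-bound techniques.** Iteration (3.1) is a generalized conditional gradient step [2]. Re-centering a convex problem at the current estimate is familiar from learning sparse halfspaces [1, 28]. Our reweighting adapts filtering from robust statistics [9]. Guessing a large coordinate appears in [26], and guessing several in [11]. Our low-degree calculation uses the hidden-direction structure of [10], and a related $k$ versus $k^2$ gap for negatively spiked sparse PCA appears in [16].

Relative to this work, we contribute the following.

- **Arbitrary constraints.** To our knowledge, Theorem 3.1 is the first efficient semi-random guarantee at the Gaussian-width sample size for an arbitrary nonconvex set.

- **Nonlinear observations.** We know of no earlier efficient guarantee for structured one-bit estimation in this model with $m\ll p$ and $n\gg m$. Theorem 3.3 gives one with error $O(n_0/m)$.

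- **A sharp computational cost.** Theorems 3.3 and 3.4 locate the threshold $(n^2n_0)^{1/3}$ up to constants. The lower bound uses an adversary that hides each Gaussian example among correlated decoys.

## 5 Conclusion and future directions

Correctly labeled additions leave the sample size for efficient linear estimation unchanged. For one-bit estimation they raise it by a polynomial factor, and the entire cost lies in initialization. Several questions remain.

- **Running time.** Our algorithms are polynomial but not nearly linear. For which sets can one match the speed of [17]?
- **Reductions.** Can the sparse lower bound be derived from a standard average-case assumption, such as planted clique?
- **Label noise.** Our one-bit analysis uses exact consistency. The threshold under random label flips is open.

## 6 Proofs

Write $\mathcal V=\operatorname{conv}(\mathcal C\cap\mathcal B)$. This set contains $0$, lies in $\mathcal B$ and has width $\omega$. If $\theta=\mathbb E_\pi z$ for a finitely supported distribution $\pi$ on $\mathcal K$, then
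$$\theta-\theta^*\in r\mathcal V\qquad\text{for every }r\ge\mathbb E_\pi\|z-\theta^*\| . \tag{6.1}$$

With probability at least $1-e^{-t^2/2}$, the matrix of Gaussian features has operator norm at most $\sqrt p+\sqrt m+t\le R$. No Gaussian example is then discarded. We work on this event in all upper bounds. Standard facts about Gaussian concentration, widths and sub-Gaussian variables can be found in [27].

### 6.1 Preliminaries

The first lemma controls the final projection of an epoch.

**Lemma 6.1.** *For every $\theta$, $\|\mathcal P_{\mathcal K}(\theta)-\theta^*\|\le2\|\theta-\theta^*\|$. If $\mathcal K$ lies on the unit sphere and $\theta=\alpha\theta^*+v$ with $\alpha>0$, then $\|\mathcal P_{\mathcal K}(\theta)-\theta^*\|\le2\|v\|/\alpha$.*

*Proof.* The projection is at least as close to $\theta$ as $\theta^*$ is, which gives the first claim. On the sphere, projection maximizes $\langle\theta,\cdot\rangle$ over $\mathcal K$. Hence $\mathcal P_{\mathcal K}(\theta)$ is also a nearest point to $\theta/\alpha$, and the first claim applies to that vector. ∎

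The next lemma is the standard Frank–Wolfe guarantee [15], for a domain of diameter at most $2$. Each linear maximization is one projection.

**Lemma 6.2.** *Let $\mathcal K$ lie on the unit sphere, and let $Q$ be concave with $L'$-Lipschitz gradient. After $T\ge1$ steps, the Frank–Wolfe method returns a point of $\operatorname{conv}\mathcal K$ whose value is within $8L'/(T+2)$ of the maximum over $\operatorname{conv}\mathcal K$.*

We also need a one-sided form of uniform concentration.

**Lemma 6.3.** *Let $0\in\mathcal T\subset\mathcal B$ with $w(\mathcal T)\le\omega$, and let $g_1,\dots,g_j$ be independent standard Gaussian vectors. Each of the following holds with probability at least $1-e^{-t^2/2}$, simultaneously for all $r\ge0$ and $v\in r\mathcal T$:*
$$\|v\|\le\frac3j\sum_{i=1}^j\langle g_i,v\rangle_-+6r\sqrt{\frac{n_0}j}, \tag{6.2}$$
$$\sum_{i=1}^j\langle g_i,v\rangle_+\le j\|v\|+2r\sqrt{jn_0}. \tag{6.3}$$

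*Proof.* By homogeneity, take $r=1$. We have $\mathbb E\langle g,v\rangle_\pm=\|v\|/\sqrt{2\pi}$. Let
$$\Delta=\sup_{v\in\mathcal T}\Big(\frac{j\|v\|}{\sqrt{2\pi}}-\sum_i\langle g_i,v\rangle_-\Big).$$
Symmetrization and contraction give $\mathbb E\Delta\le2\sqrt j\,\omega$. As a function of $(g_1,\dots,g_j)$, $\Delta$ is $\sqrt j$-Lipschitz. Thus
$$\Delta\le\sqrt j(2\omega+t)\le2\sqrt{jn_0}$$
with the stated probability. Since $\sqrt{2\pi}<3$, this proves (6.2). The same argument for the upper deviation of the positive parts proves (6.3). ∎

### 6.2 Key lemma for an epoch

An epoch produces a mixture of points of $\mathcal K$ that stays near $\theta^*$ and whose mean nearly fits the data. This fact is deterministic, so the adversary cannot affect it.

**Lemma 6.4.** *Let $\rho=\|a-\theta^*\|$. The point $\theta_T$ in (3.1) is the mean of a finitely supported distribution $\pi$ on $\mathcal K$, and*
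$$\mathcal L(\theta_T)\le2n_0\rho^2,\qquad \mathbb E_\pi\|z-\theta^*\|^2\le16\rho^2 .$$

*Proof.* Let $F=\mathcal L/n_0$, whose gradient is $\kappa$-Lipschitz. Define
$$\pi_0=\delta_a,\qquad\pi_{\tau+1}=(1-\gamma)\pi_\tau+\gamma\delta_{z_\tau},$$
so that $\theta_\tau$ is the mean of $\pi_\tau$. Put $V_\tau=\mathbb E_{\pi_\tau}\|z-a\|^2$ and $S_\tau=\|z_\tau-a\|^2$. Then $V_{\tau+1}=(1-\gamma)V_\tau+\gamma S_\tau$.

Comparing $z_\tau$ with $\theta^*$ in the definition of the projection gives
$$\langle\nabla F(\theta_\tau),z_\tau\rangle+\tfrac12S_\tau\le\langle\nabla F(\theta_\tau),\theta^*\rangle+\tfrac12\rho^2 .$$
Since $F$ is convex and $F(\theta^*)=0$, it follows that
$$\langle\nabla F(\theta_\tau),z_\tau-\theta_\tau\rangle\le-F(\theta_\tau)+\tfrac12\rho^2-\tfrac12S_\tau .$$
By Jensen's inequality, $\|z_\tau-\theta_\tau\|^2\le2S_\tau+2V_\tau$. Smoothness and $\kappa\gamma=1/8$ now give
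$$F(\theta_{\tau+1})\le(1-\gamma)F(\theta_\tau)+\frac\gamma2\rho^2-\frac\gamma2S_\tau+\frac\gamma8(S_\tau+V_\tau).$$

Let $\Psi_\tau=F(\theta_\tau)+V_\tau/4$. After adding $V_{\tau+1}/4$ to both sides, the coefficient of $S_\tau$ is $-\gamma/8$. Hence
$$\Psi_{\tau+1}\le(1-\gamma/2)\Psi_\tau+\gamma\rho^2/2 .$$
Smoothness at the minimizer $\theta^*$ gives $\Psi_0\le\kappa\rho^2/2$. Therefore
$$\Psi_T\le e^{-\gamma T/2}\kappa\rho^2/2+\rho^2\le2\rho^2 .$$
This proves the loss bound and $V_T\le8\rho^2$. Finally, $\mathbb E_{\pi_T}\|z-\theta^*\|^2\le(\sqrt8+1)^2\rho^2\le16\rho^2$. ∎

### 6.3 Proof of Theorem 3.1

Let $v=\theta_T-\theta^*$. Lemma 6.4 and (6.1) give $v\in4\rho\mathcal V$. Each $I_i$ has length $2\nu$ and contains $\langle x_i,\theta^*\rangle$, so Cauchy–Schwarz gives
$$\sum_{i\in G}|\langle x_i,v\rangle|\le\sqrt{2m\mathcal L(\theta_T)}+2m\nu\le2\rho\sqrt{mn_0}+2m\nu .$$
Apply (6.2) to the Gaussian features, with $\mathcal T=\mathcal V$ and $j=m$. We obtain
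$$\|v\|\le30\rho\sqrt{n_0/m}+6\nu .$$
Lemma 6.1 completes the proof. Both events used depend only on the Gaussian features. ∎

### 6.4 Proof of Theorem 3.2

For $i\in G$, write the signed feature as
$$x_i=\mu_i\theta^*+g_i .$$
The margins $\mu_i$ are independent copies of $|\mathcal N(0,1)|$. The $g_i$ are independent standard Gaussian vectors in $(\theta^*)^\perp$, independent of the margins. Let $\mathcal T$ be the orthogonal projection of $\mathcal V$ onto $(\theta^*)^\perp$. By Jensen's inequality, $w(\mathcal T)\le\omega$.

For $\theta\in\operatorname{conv}\mathcal K$, write $\theta=\alpha\theta^*+v$ with $v\perp\theta^*$, and let $r$ be as in (6.1). Then $v\in r\mathcal T$, and $r=2$ is always allowed.

**Examples with small margin.** Fix an integer $2t^2\le j\le m/5$, and let $J\subset G$ index the $j$ smallest margins. For $s\le1$ we have $\Pr(\mu_i\le s)\ge0.4s$. The expected number of margins below $5j/m$ is therefore at least $2j$. By Chernoff's bound,
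$$\max_{i\in J}\mu_i\le5j/m$$
with probability at least $1-e^{-j/4}$.

Condition on the margins and apply (6.2) to $(g_i)_{i\in J}$. Since $\langle g_i,v\rangle_-\le\langle x_i,\theta\rangle_-+\alpha_+\mu_i$, we obtain
$$\|v\|\le3\sqrt{\frac{2\mathcal L(\theta)}j}+\frac{15\,\alpha_+j}m+6r\sqrt{\frac{n_0}j} \tag{6.4}$$
for all $\theta\in\operatorname{conv}\mathcal K$, with probability at least $1-2e^{-t^2/2}$.

**The good event.** Let $\mathcal E$ be the event on which:

- no Gaussian example is discarded;
- (6.4) holds for $j_1=\lceil240^2n_0\rceil$ and for $j_2=\lfloor m/240\rfloor$;
- (6.3) holds for $(g_i)_{i\in G}$;
- the margins satisfy
$$\frac m2\le\sum_{i\in G}\min(\mu_i,1)\le\sum_{i\in G}\mu_i\le m . \tag{6.5}$$

We have $\mathbb E\min(\mu_i,1)>0.63$ and $\mathbb E\mu_i<0.8$, so each outer inequality in (6.5) fails with probability at most $e^{-cm}$. Hence $\Pr(\mathcal E)\ge1-8e^{-t^2/2}$ when $m/n_0$ is large enough.

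**Lemma 6.5.** *On $\mathcal E$, every certified $\theta$ satisfies $\|\mathcal P_{\mathcal K}(\theta)-\theta^*\|\le1/4$. Moreover, every $\theta\in\operatorname{conv}\mathcal K$ satisfies*
$$\sum_{i\in G}\langle x_i,\theta\rangle_+\le2m\|\theta\|+4m\sigma . \tag{6.6}$$

*Proof.* By (6.3) and (6.5), the sum in (6.6) is at most $m|\alpha|+m\|v\|+4m\sigma$. This proves (6.6).

Now let $\theta$ be certified. Apply (6.4) with $r=2$ and $j=j_2\ge m/480$ to get
$$\|v\|\le\alpha_+/16+400\sigma . \tag{6.7}$$

Suppose that $\alpha<0$. The loss bound gives $\sum_G\langle x_i,\theta\rangle\ge-\sqrt2\,m\sigma$. Together with (6.3) and (6.5), this yields
$$|\alpha|/2\le\|v\|+(4+\sqrt2)\sigma .$$
By (6.7), $\|\theta\|\le|\alpha|+\|v\|\le1212\sigma<\beta$, a contradiction. If $0\le\alpha<6400\sigma$, then (6.7) again gives $\|\theta\|<\beta$.

Thus $\alpha\ge6400\sigma$, and (6.7) gives $\|v\|\le\alpha/8$. Apply Lemma 6.1. ∎

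We now prove part 2 of the theorem. Let $\theta=\theta_T$ and $\rho=\|a-\theta^*\|\le1/4$. Since $\mathcal K$ lies on the sphere, Lemma 6.4 gives
$$0\le1-\alpha=\tfrac12\mathbb E_\pi\|z-\theta^*\|^2\le8\rho^2\le\tfrac12 .$$
Apply (6.4) with $j=j_1$ and $r=4\rho$:
$$\|v\|\le30\rho\sqrt{n_0/j_1}+15j_1/m\le\rho/8+15j_1/m .$$
By Lemma 6.1, $\|a^+-\theta^*\|\le4\|v\|\le\rho/2+60j_1/m$. This is at most $1/4$ when $m\ge480j_1$.

For part 1, a consistent $\theta\in\mathcal K$ has zero loss and norm $1\ge\beta$, so it is certified. Hence $\rho:=\|\theta-\theta^*\|\le1/4$ and $\alpha\ge1/2$. Lemma 6.1 and (6.4), with $j=j_1$ and $r=\rho$, give
$$\rho\le4\|v\|\le60j_1/m+\rho/10 .$$
Thus $\rho\le Cn_0/m$. ∎

### 6.5 Proof of Theorem 3.3

Since $n\ge m$, the hypothesis implies $m\ge Cn_0$. We work on $\mathcal E$. The score satisfies
$$\psi\le1,\qquad\psi(s)_+\le2s_+,\qquad\psi(s)\ge\min(s,1)\ \text{ for }s\ge0 .$$
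We show by induction that, at the start of each round,
$$\sum_{i\in G}(1-w_i)\le m/4 . \tag{6.8}$$

This holds initially. Suppose it has held at the start of every round so far. All labels are correct, so every example contributes nonnegatively to $Q_w(\theta^*)$. By (6.5) and (6.8), $Q_w(\theta^*)\ge m/4$. The computed point therefore has $Q_w(\theta)\ge m/8$, which implies
$$\mathcal L(\theta)\le1\le n_0,\qquad\sum_iw_i\,\psi(\langle x_i,\theta\rangle)_+\ge m/8 .$$

If $\theta$ is not certified, then $\|\theta\|<\beta$. The update removes total weight at least $m/8$. By (6.6), the weight it removes from $G$ is at most
$$2(2m\beta+4m\sigma)\le30000\,m\sigma .$$
The total weight started at no more than $n$, so at most $8n/m$ updates have occurred. Altogether, $G$ has lost at most $240000\,n\sigma$. This is at most $m/4$ when $m^3\ge10^{12}n^2n_0$, which proves (6.8) for the next round.

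Thus a certified point is found after at most $8n/m$ updates. Lemma 6.5 and Theorem 3.2(2) give the error bound. The gradient of $Q_w$ is $(n+2)L$-Lipschitz, so each round takes $O(nL/m)$ steps by Lemma 6.2. ∎

### 6.6 The adversary for the lower bounds

Both lower bounds use one construction, with a number of copies $N\ge2$ and a block size $s\ge1$. Define
$$\Sigma=\tfrac12(I_N+\mathbf 1\mathbf 1^T),\qquad q_J=(1-\tfrac1N)e_J+\tfrac1N\mathbf 1\quad(J\in[N]).$$
Given $\theta^*$, generate $b=\lceil m/s\rceil$ independent blocks as follows.

1. Draw $u\in\mathbb R^s$ with independent $|\mathcal N(0,1)|$ entries, and put $\hat u=u/\|u\|$. Draw $J$ uniformly from $[N]$.
2. Draw $Y\in\mathbb R^{N\times p}$ and $\Gamma\in\mathbb R^{s\times p}$. On $(\theta^*)^\perp$, their rows are standard Gaussian vectors, independent of one another and of $(u,J)$. Along $\theta^*$, set
$$Y\theta^*=\|u\|\Sigma^{-1/2}q_J,\qquad\Gamma\theta^*=0 .$$
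3. Let $c_j^T$ be row $j$ of $\Sigma^{1/2}Y$, and form
$$B_j=(I-\hat u\hat u^T)\Gamma+\hat u\,c_j^T,\qquad j=1,\dots,N .$$

For each row $x$ of each $B_j$, in order, output the example $(\varepsilon x,\varepsilon)$ with an independent uniform sign $\varepsilon$. This gives $bsN$ examples. If necessary, repeat the first example to reach $n$.

**The sample is semi-random.** We have $B_j\theta^*=(q_J)_j\,u$, which has positive entries, so every label is correct. Also $B_J\theta^*=u$. Since $\Sigma_{JJ}=1$, the restriction of $B_J$ to $(\theta^*)^\perp$ is a standard Gaussian matrix, independent of $(u,J)$.

The examples from the matrices $B_J$ therefore have exactly the law of independent Gaussian one-bit examples. Given $m$ genuine examples, the adversary identifies them with the first $m$ of these and draws everything else from the conditional law.

Stack the matrices $Y$ and $\Gamma$ of all blocks into a matrix $Z$ with $M$ rows. Then
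$$Z=W(I-\theta^*\theta^{*T})+\zeta\,\theta^{*T}, \tag{6.9}$$
where $W$ is standard Gaussian and $W,\zeta,\theta^*$ are independent. Given the signs and the vectors $u$, the features are linear in $Z$.

**Lemma 6.6.** *Let $J,J'$ be independent and uniform on $[N]$, and put $\xi=q_J^T\Sigma^{-1}q_{J'}$. Then*
$$|\xi|\le4,\qquad0\le\mathbb E\xi\le8/N^2,\qquad\mathbb E\xi^2\le12/N .$$

*Proof.* The matrix $\Sigma$ has eigenvalue $(N+1)/2$ on $\mathbf 1$ and eigenvalue $1/2$ on $\mathbf 1^\perp$. The mean $\bar q=\mathbb Eq_J$ is parallel to $\mathbf 1$ and has $\|\bar q\|^2\le4/N$. Also $q_J-\bar q=(1-1/N)(e_J-\mathbf 1/N)$. Hence
$$\xi=\frac{2\|\bar q\|^2}{N+1}+2\Big(1-\frac1N\Big)^2\Big(\mathbb 1\{J=J'\}-\frac1N\Big).$$
The first term is at most $8/N^2$. The second has mean zero, magnitude at most $2$, and variance at most $4/N$. ∎

Independent decoys, corresponding to $\Sigma=I$, would give $\mathbb E\xi\asymp1/N$. Correlation gains a second factor of $N$, and this is what matches Theorem 3.3.

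### 6.7 Proof of Theorem 3.4

Take $s=1$ and $N=\lfloor n/m\rfloor$. For small $c$, the hypotheses give $N\ge2$ and $m/N^2\le4cH$. Since $\hat u=1$, the matrices $\Gamma$ play no role, and we omit them from $Z$. Thus $M=mN\le n$, and the data are a function of $Z$ and the signs alone.

**The constraint set.** Let $\theta^*$ be uniform on the unit sphere. Put $\phi=\sqrt{H/p}\le1/4$ and
$$\mathcal K_0=\{\theta:\|\theta\|=1,\ \|\theta-\theta_1e_1\|\le\phi\},\qquad\mathcal K=\mathcal K_0\cup\{\theta^*\}.$$
With probability at least $0.99$, $|\theta_1^*|\le1/2$. In that case $\operatorname{dist}(\theta^*,\mathcal K_0)\ge1/2$, so
$$\omega\le2\,\mathbb E\sup_{\theta\in\mathcal K_0}|\langle g,\theta-\theta^*\rangle|\le2(2+\phi\sqrt p)=2\sqrt H+4 .$$

Every $z$ satisfies
$$\max_{\theta\in\mathcal K_0}\langle z,\theta\rangle\ge\sqrt{1-\phi^2}\,|z_1|+\phi\|z-z_1e_1\|\ge\phi\|z\| .$$
Break ties in favor of $\mathcal K_0$, by a fixed rule. Then the projections onto $\mathcal K$ and $\mathcal K_0$ agree unless $\langle z,\theta^*\rangle>\phi\|z\|$.

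Run the algorithm with projections onto $\mathcal K_0$. Its normalized nonzero queries and its output form a list of at most $e^{cH}+1$ unit vectors. This list depends only on $Z$, the signs and the algorithm's coins. We show that, with probability at least $0.95$, every vector in the list has inner product at most $\phi$ with $\theta^*$.

**The matrix $Z$ is nearly independent of $\zeta$.** Let $\mathsf W_d$ be the Gram matrix of $M$ independent standard Gaussian vectors in $\mathbb R^d$. Let $\mathsf G$ be a symmetric matrix with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. Bubeck, Ding, Eldan and Rácz [5] prove that
$$\mathrm{TV}\big(\mathsf W_d,\ dI+\sqrt d\,\mathsf G\big)\to0\qquad\text{as }d/M^3\to\infty .$$
For $p\ge Cn^3$, this distance at $d=p-1$ is at most $0.001$. Comparing shifted Gaussians then gives, for every fixed $v$,
$$\mathrm{TV}(\mathsf W_{p-1}+vv^T,\ \mathsf W_{p-1})\le0.002+\|v\|^2/\sqrt{p-1}. \tag{6.10}$$

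Given $\zeta$, the law of $Z$ is invariant under right multiplication by orthogonal matrices, and $ZZ^T$ has the law of $\mathsf W_{p-1}+\zeta\zeta^T$. A standard Gaussian matrix has the same invariance, with Gram matrix $\mathsf W_{p-1}+gg^T$ for an independent $g\sim\mathcal N(0,I_M)$. By invariance, the two matrices have the same conditional law given their Gram matrix.

Now $\mathbb E\|\zeta\|^2\le4m$ by Lemma 6.6, and $\mathbb E\|g\|^2\le n$. Applying (6.10) twice shows that $(\zeta,Z)$ is within $0.01$ in total variation of a *decoupled* pair, in which $Z$ is standard Gaussian and independent of $\zeta$.

**No query finds $\theta^*$.** Write
$$\theta^*=Z^\dagger\zeta+\theta_\perp,\qquad\theta_\perp\in\ker Z,$$
where $Z^\dagger$ is the pseudoinverse. Under the true law, rotational invariance makes the direction of $\theta_\perp$ uniform in $\ker Z$, given $(\zeta,Z)$. Since $\|\theta_\perp\|\le1$, each vector $z$ in the list satisfies
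$$\Pr\big(\langle z,\theta_\perp\rangle>\phi/2\big)\le e^{-(p-M)\phi^2/8}\le e^{-H/16}.$$

For the other term, use the decoupled law. With probability at least $0.99$, $\|Z^\dagger\|\le2/\sqrt p$. Condition on such a $Z$, the signs and the coins. For each $z$ in the list, the event $\langle z,Z^\dagger\zeta\rangle>\phi/2$ requires $\langle h,\zeta\rangle>\sqrt H/4$ for one fixed unit vector $h$.

By Lemma 6.6, for small enough $c$,
$$\|\mathbb E\zeta\|^2\le8m/N^2\le32cH\le H/64 .$$
The blocks of $\zeta$ are independent, and each has norm at most twice a half-normal variable. Thus $\langle h,\zeta-\mathbb E\zeta\rangle$ has sub-Gaussian norm bounded by a numerical constant. Consequently,
$$\Pr\big(\langle h,\zeta\rangle>\sqrt H/4\big)\le e^{-c'H},$$
where $c'$ does not depend on $c$.

Take a union bound over the list, and pay the total variation error once. For small $c$ and large $H$, the required event has probability at least $0.95$. On it, the runs with $\mathcal K_0$ and $\mathcal K$ coincide, and the output is at distance at least $1$ from $\theta^*$. Averaging gives a fixed $\theta^*$ with $|\theta_1^*|\le1/2$ for which this happens with probability at least $0.9$. ∎

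### 6.8 Proof of Theorem 3.5

Every vector of $\mathcal C$ is $2k$-sparse, so we may take $t^2=k\Lambda$ and $n_0=Ck\Lambda$. The first term of the minimum is covered by Theorem 3.3. It remains to prove part 2, whose case $\ell=1$ gives the second term.

Enumerate the nonzero $\ell$-sparse vectors of $\ell^{-1/2}\mathbb Z^p$ with norm at most $3/2$, and normalize them. There are at most $(Cp)^\ell$ such vectors.

The $\ell$ largest coordinates of $\theta^*$ form a vector of norm at least $\sqrt{\ell/k}$. After normalization, rounding this vector to the lattice moves it by at most $1/2$ and does not enlarge its support. Hence some enumerated unit vector $h$ satisfies
$$\langle h,\theta^*\rangle\ge\tfrac12\sqrt{\ell/k}\ge2\beta,$$
where the last inequality uses $m\ge Ck^2\Lambda/\ell$.

For each enumerated $h$, use Lemma 6.2 to maximize $\langle h,\theta\rangle-\mathcal L(\theta)$ over $\operatorname{conv}\mathcal K$ to within $\beta$. For the vector just identified, the value obtained is at least $\beta$. This implies $\|\theta\|\ge\beta$ and $\mathcal L(\theta)\le1$, so the search finds a certified point. On $\mathcal E$, Lemma 6.5 and Theorem 3.2(2) finish the proof from any such point. ∎

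### 6.9 Proof of Theorem 3.6

Use the construction of Section 6.6 with
$$s=N=\big\lceil\sqrt{Am/k}\,\big\rceil,$$
where $A\ge4$ will depend only on $\delta$. The hypotheses imply $k\ge1/c_\delta$. For $c_\delta$ small in terms of $A$, we therefore have $N\le m$, $b\le2m/N$ and $M=2bN\le4m$. The number of examples is
$$bN^2\le4\sqrt{Am^3/k}\le n .$$
The auxiliary variables are the vectors $u$. Define $\mathbb Q$ by the same construction, with $Z$ replaced by an independent standard Gaussian matrix.

**Hermite expansion.** Let $\mathrm{He}_d$ denote the Hermite tensor of order $d$. By (6.9), for every matrix $U$,
$$\mathbb E\big[e^{\langle U,Z\rangle-\|U\|_F^2/2}\mid\theta^*,\zeta\big]=e^{\langle\zeta,U\theta^*\rangle-\|U\theta^*\|^2/2}.$$
Comparing terms of degree $d$ gives
$$\mathbb E[\mathrm{He}_d(Z)\mid\theta^*,\zeta]=\mathrm{He}_d(\zeta)\otimes(\theta^*)^{\otimes d}.$$

Given $u$ and the labels, $f$ is a polynomial of degree at most $D$ in $Z$. These conditioning variables have the same law under $\mathbb P$ and $\mathbb Q$. Expanding $f$ in Hermite polynomials and applying Cauchy–Schwarz yields
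$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\operatorname{Var}_{\mathbb Q}(f)\sum_{d=1}^D\mathbb E\big[\langle\theta,\theta'\rangle^d\big]\,E_d, \tag{6.11}$$
where $\theta,\theta'$ are independent draws from the prior and
$$E_d=\frac1{d!}\,\mathbb E_u\big\|\mathbb E[\mathrm{He}_d(\zeta)\mid u]\big\|^2 .$$

**Moments of the overlap.** Odd moments vanish. Suppose that $d$ is even and the two supports share $j$ coordinates. The moments of the uniform law on the sphere give
$$\mathbb E\big[\langle\theta,\theta'\rangle^d\mid j\big]=\prod_{l=0}^{d/2-1}\frac{(j+2l)(1+2l)}{(k+2l)^2}\le\Big(\frac dk\Big)^d\Big(1+\frac jd\Big)^{d/2}\le\Big(\frac dk\Big)^de^{j/2}.$$
The hypergeometric variable $j$ has moment generating function at most that of $\mathrm{Binomial}(k,k/p)$. Since $p\ge k^2$,
$$\mathbb E\big[\langle\theta,\theta'\rangle^d\big]\le e\,(d/k)^d . \tag{6.12}$$

**Bounding $E_d$.** Let $\zeta'$ be an independent copy of $\zeta$ given $u$. For $0<\lambda\le1/(32N)$, put $\lambda'=\lambda/(1-\lambda^2)\le2\lambda$. Mehler's formula gives
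$$\sum_{d\ge0}\lambda^dE_d=(1-\lambda^2)^{-M/2}\,\mathbb E\exp\Big(\frac{2\lambda\langle\zeta,\zeta'\rangle-\lambda^2(\|\zeta\|^2+\|\zeta'\|^2)}{2(1-\lambda^2)}\Big)\le e^{M\lambda^2}\,\mathbb Ee^{\lambda'\langle\zeta,\zeta'\rangle}.$$

The inner product $\langle\zeta,\zeta'\rangle$ is a sum of $b$ independent copies of $\|u\|^2\xi$. Here $\|u\|^2\sim\chi^2_N$ is independent of the variable $\xi$ of Lemma 6.6. Since $8\lambda'\le1/(2N)$,
$$\mathbb E\big[\|u\|^4e^{4\lambda'\|u\|^2}\big]=N(N+2)(1-8\lambda')^{-N/2-2}\le CN^2 .$$
The inequality $e^x\le1+x+x^2e^{|x|}/2$ and Lemma 6.6 now give
$$\mathbb Ee^{\lambda'\|u\|^2\xi}\le1+16\lambda/N+C\lambda^2N .$$
All the $E_d$ are nonnegative. Hence, for a numerical constant $C_0$,
$$E_d\le\lambda^{-d}\exp\big(C_0\lambda m/N^2+C_0\lambda^2m\big). \tag{6.13}$$

Set $\eta=\delta/10$ and $A=\max\{4,2C_0/\eta\}$. For $1\le d\le D$, choose $\lambda=d/(\eta k)$. This choice is admissible for small $c_\delta$, since $m\ge k$ gives
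$$\lambda N\le2c_\delta\sqrt A/\eta\le1/32 .$$
The first term in the exponent of (6.13) is at most $d/2$ by the choice of $A$. The second is at most $C_0c_\delta d/\eta^2\le d/2$ for small $c_\delta$. Combining this with (6.12), the sum in (6.11) is at most
$$e\sum_{d=2,4,\dots}(e\eta)^d\le\delta^2 .$$
This proves part 1.

**From estimation to testing.** In each block, the tester can compute
$$(I-\hat u\hat u^T)B_1=(I-\hat u\hat u^T)\Gamma .$$
Express this matrix in an orthonormal basis of $\hat u^\perp$, and stack the results into a matrix $S$ with $m'=b(N-1)\ge m/2$ rows. Under $\mathbb Q$, $S$ is standard Gaussian. Under $\mathbb P$, it is a standard Gaussian matrix multiplied by $I-\theta^*\theta^{*T}$.

For $m\ge Ck\log(ep/k)$, with probability at least $1-2e^{-cm}$, such a Gaussian matrix multiplies the norm of every $2k$-sparse vector by a factor in $[\sqrt{m'}/2,\,2\sqrt{m'}]$.

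On this event, under $\mathbb Q$, every $k$-sparse unit vector satisfies $\|S\hat\theta\|\ge\sqrt{m'}/2$. Under $\mathbb P$, the vector $(I-\theta^*\theta^{*T})\hat\theta$ is $2k$-sparse and has norm at most $\|\hat\theta-\theta^*\|$. A successful estimate therefore satisfies $\|S\hat\theta\|\le2\sqrt{m'}/5$. The test declares $\mathbb P$ exactly when the algorithm returns a $k$-sparse unit vector satisfying this last inequality. ∎
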